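# Identifying any number of piecewise linear additive value functions from anonymous answers, whenever it is possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $m$ decision-makers answers matching queries, and each query returns the $m$ exact answers without names. Preferences are additive, with strictly increasing piecewise linear marginals on bounded scales and known breakpoints. Auriau et al. studied $m=2$ and asked about larger populations. We show that some populations cannot be identified by any queries, even for $m=2$, and we give a two-round procedure that identifies all the others. With $n$ criteria of $L$ segments each, it asks at most $2n^2L^3$ queries, whatever $m$ is. For $L\ge5$ and large $m$, no deterministic procedure does better by more than a constant factor. We also show that $O(nL)$ queries suffice for populations in general position when $L\geq 2$, and for all identifiable pairs, which we characterize exactly.

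## 1 Introduction

An additive model gives the alternative $(x_1,\dots,x_n)$ the value $\sum_i u_i(x_i)$. In a UTA model, each marginal $u_i$ is strictly increasing and linear on each of $L_i$ known segments. The model is then described by the *weights* of the segments, that is, by the value gained in crossing each of them. A matching query shows two alternatives that differ on two criteria, leaves one evaluation blank, and asks for the entry that makes them indifferent. The answer is "None" if the scale contains no such entry.

Auriau, Belahcène, Malherbe, Mousseau and Pirlot [1] introduced the problem in which two decision-makers (DMs) answer every query anonymously. Their Theorem 1 states that finitely many queries identify both models. They give no bound on the number of queries, and they leave the case of more than two DMs open. A general answer must account for the fact that identification can fail, even for two DMs.

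**Example 1.** Tenants compare flats on floor area, with three segments, and on daylight, with one. Write a model as (area weights; daylight weight), and consider the pairs

$$\{(1,1,1;1),\ (2,1,2;1)\}\qquad\text{and}\qquad\{(1,1,2;1),\ (2,1,1;1)\}.$$

The middle area segment is worth the whole daylight scale, so no indifference involves both the first and the third area segments. If either of these segments is ignored, the two pairs coincide. Hence they give the same reply to every query.

The statement in [1] therefore needs a restriction. Its propagation step (Section 5.2 there) requires an elicited segment against which the two DMs trade at different rates, and such a segment may not exist.

Call a population *identifiable* if no other population gives the same replies to all queries. Say that it is in *general position* if two DMs with different models never have the same ratio between the weights of two distinct segments. Almost every population is in general position, and repeated models are allowed. Our main result is the following.

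**Theorem 1.** *Consider $m$ anonymous DMs who answer without noise and have UTA models on $n\ge2$ criteria. Let $D=\sum_iL_i$.*

**(a)** *Two rounds, with at most*
$$2(D-1)+2\sum_{i\ne j}L_i^2L_j$$
*queries in total, determine the reply to every possible query. In particular, they identify every identifiable population. The sum is over ordered pairs.*

**(b)** *Suppose that $L_i=L\ge5$ for all $i$. Any deterministic procedure that identifies every identifiable population asks, in the worst case, at least*
$$\min\left\{\Big\lfloor \frac m8\Big\rfloor,\ \binom n2\Big\lfloor\frac{L-1}4\Big\rfloor^3\right\}$$
*queries, however many rounds it uses. Hence the optimal number is $\Theta(n^2L^3)$ when $m\ge n^2L^3/16$.*

**(c)** *Suppose that some $L_i\ge2$. Every population in general position is identifiable, and $2D+n-4$ queries suffice. If a number exceeding all weight ratios is known, $D+n-3$ queries suffice. In both cases $D-1$ are necessary.*

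**(d)** *For $m=2$, a pair is identifiable if and only if it is not split in the sense of Section 6.3, and then $4D-6$ queries suffice.*

None of the upper bounds depends on $m$. Split pairs are those with the obstruction seen in Example 1, so part (d) gives the exact range of validity of the theorem of [1], together with a linear query bound.

We use three kinds of queries:

- *Single-Rectangle* queries give the unlabeled ratios between two weights.
- *Neighboring-Rectangles* queries encode two ratios of a DM in a single answer.
- *Staircase* queries meet every linear piece of every DM's indifference relation, with a number of queries that does not depend on the population.

The general procedure first uses Single-Rectangle queries to confine the models to a finite set. It then uses Staircase queries to extract all the remaining information.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 describes the queries, Section 5 shows how their information propagates, and Section 6 gives the procedures. The lower bounds are proved in the appendices.

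## 2 Background and Related Work

The additive model and its elicitation by indifference judgments come from conjoint measurement [6]. The piecewise linear version is due to Jacquet-Lagrèze and Siskos [5]. Learning several such models from pooled preference statements is studied in [2]. The closest work is [1], from which we take the query model and the idea of reading ratios in one rectangle and coupling them across neighboring rectangles. Sections 4.1 and 4.2 develop versions of these two patterns for any $m$, each with a fixed number of queries. We know of no earlier identification result in this model for $m>2$.

Recovering points from unlabeled projections is a classical problem of discrete tomography [4, 9, 10]; see [8] for recent bounds. We borrow two ideas from that field. The first is successive determination: early projections leave finitely many candidates, and a later one is chosen to separate them. The second is the use of *switching components*, which are distinct sets with equal projections. Example 3 is the standard hexagonal switching component, and Appendix A adapts the one formed by the even and odd vertices of a cube.

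Unlabeled answers must also be aligned when learning mixtures of linear regressions by queries [7, 11]. Krishnamurthy et al. [7] use queries so close to each other that the order of the answers is preserved, and Lemma 2 rests on a similar idea. For two DMs, part of our problem becomes the placement of points on a line from distance queries, studied by Damaschke [3]. We use the usual device of locating a point by two distances.

These results allow measurements that are not available here. A matching query involves only one interval on each of two criteria. Moreover, the unknown model decides in which segment an answer falls, and whether there is an answer at all.

## 3 Problem setting

After a known piecewise linear change of scale, criterion $i$ has scale $\mathcal X_i=[0,L_i]$ and segments $[\ell-1,\ell]$ for $1\le \ell\le L_i$. We set $u_i(0)=0$. The weight $w_c>0$ of a segment $c$ is the slope of the marginal on $c$. A *model* is a vector $w\in\mathbb R_{>0}^D$, taken up to a positive factor. A *population* is a multiset of $m$ models.

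For $i\ne j$ and $z=(p,q,s,a)\in\mathcal X_i^2\times\mathcal X_j^2$, let

$$F_w(z)=u_i(q)-u_i(p)+u_j(s)-u_j(a).$$

Thus $F_w(z)=0$ means $(q,s)\sim(p,a)$. A *query* fixes $i$, $j$ and three coordinates of $z$. Each DM returns the value of the fourth coordinate that makes $F_w$ vanish, or None if there is no such value. Exchanging the alternatives or the criteria shows that all four choices of the free coordinate are matching queries in the sense of [1]. Unless stated otherwise, the free coordinate is $a$.

The *reply* is the multiset of the $m$ answers. A *round* is a batch of queries chosen before any of their replies is seen. We count queries, not computation.

For a population $U$, let $\mu_U(z)$ be the number of its DMs with $F_w(z)=0$. A query is an axis-parallel line, and its reply is equivalent to the restriction of $\mu_U$ to that line. Two populations of size $m$ are therefore *indistinguishable*, meaning that all their replies agree, exactly when $\mu_U=\mu_V$ for all pairs $i<j$.

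A set $A$ of segments is *determined* once the replies fix the multiset of restrictions $w|_A$, each up to a positive factor. To identify a population is to determine the set of all segments.

| Description | Notation |
|---|---|
| Numbers of DMs, criteria and segments | $m$, $n$, $D$ |
| Weight of segment $c$ | $w_c$ |
| Value difference between two alternatives | $F_w(z)$ |
| Number of DMs indifferent between them | $\mu_U(z)$ |
| Finite set of candidate models | $\mathcal C$ |

## 4 Play Patterns

### 4.1 Obtaining Single-Rectangle information

Let $c$ and $d$ be segments on different criteria.

> **Play Pattern 1: compare $c$ with $d$.** Ask the query in which $[p,q]=c$ and $s$ is the lower end of $d$.

**Lemma 1.**

1. *One query gives an upper bound on $w_d/w_c$ valid for all DMs.*
2. *Two queries, fixed in advance, determine $\{c,d\}$.*
3. *One query determines $\{c,d\}$ if an upper bound $M$ on $w_c/w_d$ is known.*

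*Proof.* Compare $c$ with $d$. A DM with $w_c\le w_d$ answers $s+w_c/w_d\in(s,s+1]$. Every other DM answers above $s+1$ or None. We thus see all ratios $w_d/w_c\ge1$, with their multiplicities, which proves the first claim. Comparing $d$ with $c$ reveals the ratios $w_d/w_c<1$, which proves the second. For the third, take $[p,q]\subseteq c$ of length $\delta=\min(1,1/M)$. Every DM then answers $s+\delta w_c/w_d$. ∎

### 4.2 Obtaining Neighboring-Rectangles information

Let $c=[x-1,x]$ and $c'=[x,x+1]$ be consecutive segments of one criterion, and let $d$ be a segment of another. We call $\{c,c',d\}$ a *window*. Write $r=w_c/w_d$ and $r'=w_{c'}/w_d$. Suppose that we know a finite set $R$ containing every DM's $r$, and an upper bound $M$ on every DM's $r'$.

> **Play Pattern 2: read a window.**
> 1. Choose $\delta\in(0,1)$ with $\delta\max R<1/2$.
> 2. Choose $\varepsilon\in(0,1)$ with $\varepsilon M<1/2$ and $\varepsilon M<\delta|r_1-r_2|$ for all distinct $r_1,r_2\in R$.
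> 3. Ask the query with $p=x-\delta$, $q=x+\varepsilon$, and $s$ the lower end of $d$.

**Lemma 2.** *Given $R$ and $M$, this single query determines the window.*

*Proof.* Since $\delta r+\varepsilon r'<1$, each answer satisfies $a-s=\delta r+\varepsilon r'$. This number lies in $(\delta r,\delta r+\varepsilon M]$, and these intervals are disjoint for distinct $r\in R$. The answer therefore gives $r$, and then $r'$. ∎

**Example 2.** In the setting of Example 1, let $c,c'$ be the first two area segments and let $d$ be daylight. Take three tenants with $R=\{1,2,3\}$ and $M=5$, and choose $\delta=0.1$ and $\varepsilon=0.01$. The reply $\{0.14,\,0.21,\,0.32\}$ shows that their pairs $(r,r')$ are $(1,4)$, $(2,1)$ and $(3,2)$.

### 4.3 Obtaining Staircase information

Fix $i<j$. A *cell* is a product $B=c_1\times c_2\times c_3\times c_4$, where $c_1,c_2$ are segments of $i$ and $c_3,c_4$ are segments of $j$. Repeated segments are allowed. On $B$, the function $F_w$ is affine, with coefficients

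$$(-w_{c_1},\ w_{c_2},\ w_{c_3},\ -w_{c_4}).\tag{1}$$

Their signs do not depend on $w$. Hence all the functions $F_w$ have the same unique minimizer on $B$, the *low corner*, and the same unique maximizer, the *high corner*.

A model *crosses* $B$ if $F_w$ is negative at the low corner and positive at the high corner. Its *trace* on $B$ is then the zero hyperplane of this affine function. A model that does not cross $B$ has no zero in the interior of $B$. The *profile* of a population on $B$ is the multiset of traces of its DMs that cross $B$.

Let $\mathcal C$ be a finite set of models. Choose $\eta\in(0,1/2)$ so small that, whenever $w\in\mathcal C$ crosses a cell, $F_w$ is negative at the points of the cell within sup-distance $\eta$ of the low corner, and positive at those within $\eta$ of the high corner.

> **Play Pattern 3: staircases for $\mathcal C$.** For each pair $i<j$:
> 1. For each coordinate $k\in\{1,2,3,4\}$ and each segment $c$ of its criterion, choose interior points $\mathrm{lo}_k(c)$ and $\mathrm{hi}_k(c)$ of $c$. They lie within $\eta$ of the ends of $c$ at which $F_w$, as a function of coordinate $k$, is smallest and largest respectively.
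> 2. In each cell, join $(\mathrm{lo}_k(c_k))_k$ to $(\mathrm{hi}_k(c_k))_k$ by changing coordinates $1,2,3,4$ in turn. This path with four legs is the *staircase* of the cell.
> 3. Ask every query whose line contains a leg of a staircase.

**Lemma 3.** *Play Pattern 3 asks at most $2\sum_{i\ne j}L_i^2L_j$ queries. The points can be chosen, depending only on $\mathcal C$, so that the replies determine all profiles of any population whose members lie in $\mathcal C$.*

*Proof.* On the $k$-th leg, coordinate $h$ equals $\mathrm{hi}_h(c_h)$ for $h<k$ and $\mathrm{lo}_h(c_h)$ for $h>k$. The line containing this leg does not depend on $c_k$. The pair $i<j$ therefore needs $2L_iL_j^2+2L_i^2L_j$ lines, which gives the count.

Two distinct traces on a cell express coordinate $k$ as distinct affine functions of the other three coordinates. They meet the $k$-th leg at a common point only if three of the chosen points satisfy a nontrivial affine equation. The chosen points range independently over open intervals, and $\mathcal C$ gives rise to finitely many such equations. Choose the points so that none of these equations holds.

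Let $w\in\mathcal C$ cross $B$. Along the staircase of $B$, the function $F_w$ increases strictly from a negative to a positive value. It therefore vanishes at exactly one point $z$. No other trace from $\mathcal C$ contains $z$. Since $z$ is interior to $B$, no model that fails to cross $B$ vanishes there. Thus $\mu_U(z)$, which the replies give, is the multiplicity of the trace of $w$ in the profile of $U$. ∎

## 5 Propagation Patterns

### 5.1 From profiles to all replies

Profiles ignore the models that only touch a cell at a corner. The next lemma shows that this loses no information.

**Lemma 4.** *Two populations of the same size are indistinguishable if and only if they have the same profile on every cell.*

*Proof.* If $U$ and $V$ are indistinguishable, apply Lemma 3 with $\mathcal C$ the set of their members.

For the converse, fix $i<j$ and $z\in\mathcal X_i^2\times\mathcal X_j^2$. Every $F_w$ has its global minimum at $(L_i,0,0,L_j)$ and its global maximum at $(0,L_i,L_j,0)$. Both values are nonzero, so $\mu_U=\mu_V=0$ at these two points.

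Any other $z$ belongs to a cell of which it is neither the low nor the high corner. Indeed, take any cell containing $z$, and suppose that $z$ is its low corner. As $z$ is not the global minimizer, some coordinate can be moved within its scale in the direction that decreases $F_w$. Replace the segment in that coordinate by its neighbor in that direction. The new cell has the required property. The case of the high corner is symmetric.

In such a cell, every model with $F_w(z)=0$ is a crossing model. Hence $\mu_U(z)$ is the number of traces in the profile that contain $z$, counted with multiplicity. Equal profiles give $\mu_U(z)=\mu_V(z)$. ∎

### 5.2 Merging overlapping sets of segments

**Lemma 5.** *Let $A$ and $W$ be determined sets with $A\cap W\neq\emptyset$. Suppose that any two DMs whose weights are proportional on $A\cap W$ also have proportional weights on $A$. Then $A\cup W$ is determined.*

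*Proof.* Take an entry of the known multiset of restrictions to $W$. Its restriction to $A\cap W$ singles out one restriction to $A$, up to scale. Scale the two so that they agree on $A\cap W$, and join them. Doing this for all $m$ entries gives the multiset on $A\cup W$. ∎

The hypothesis can be checked from the known multiset on $A$. If it holds for the true population, it therefore holds for every population consistent with the replies. In general position, it holds whenever $|A\cap W|\ge2$.

## 6 General Elicitation Procedure

### 6.1 Arbitrary populations

Join two segments by an edge when they lie on different criteria. Since $n\ge2$, this graph is connected. Fix a spanning tree $T$.

> **Algorithm 1.**
> - *Round 1.* Determine every edge of $T$ by Lemma 1(2). Let $\mathcal C$ be the set of models whose ratio along each edge is one of the ratios observed on that edge.
> - *Round 2.* Apply Play Pattern 3 to $\mathcal C$, with the points given by Lemma 3.
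> - *Output* all populations of $m$ members of $\mathcal C$ that agree with the replies.

*Proof of Theorem 1(a).* Round 1 asks $2(D-1)$ queries. A model is fixed by its ratios along $T$, so $|\mathcal C|\le m^{D-1}$. Lemma 3 then gives the stated count.

Let $U$ be the true population, and let $V$ be any population consistent with the replies. By Round 1, the members of both lie in $\mathcal C$. By Lemma 3 they have the same profiles, and by Lemma 4 they are indistinguishable. Conversely, a population indistinguishable from $U$ is consistent with the replies. The output is therefore exactly the finite set of populations indistinguishable from $U$. It equals $\{U\}$ when $U$ is identifiable. ∎

Algorithm 1 thus also decides whether the population is identifiable. Appendix B shows that one round is not enough in general.

### 6.2 Populations in general position

Number the criteria so that $L_1\ge2$. Let $b,b'$ be the first two segments of criterion 1, and let $d$ be the first segment of criterion 2. We grow a determined set $A$. To *add* a window means to read it by Lemma 2 and merge it with $A$ by Lemma 5.

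> **Algorithm 2.**
> 1. By Lemma 1(1), bound $w_c/w_d$ for each $c$ on criterion 1, and bound $w_c/w_b$ for each $c\ne d$ outside criterion 1.
> 2. Determine $A=\{b,d\}$ by Lemma 1(3).
> 3. Going up criterion 1, add the windows $\{c,c',d\}$. Going up criterion 2, add the windows $\{c,c',b\}$.
> 4. For each further criterion, with first segment $e$: determine $\{e,b\}$ by Lemma 1(3), add the window $\{b,b',e\}$, and then go up the criterion adding the windows $\{c,c',b\}$.

*Proof of the upper bounds in Theorem 1(c).* When the algorithm goes up a criterion, the lower segment $c$ and the reference segment already lie in $A$. This supplies the set $R$ required by Lemma 2, and Step 1 supplies $M$.

For the window $\{b,b',e\}$, the values of $w_b/w_e$ have just been obtained. The ratio $w_{b'}/w_e=(w_{b'}/w_b)(w_b/w_e)$ is bounded by the product of two known maxima. So Lemma 2 applies here too.

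Every added window meets $A$ in two segments, so Lemma 5 applies. At the end, $A$ contains all segments. By the remark after Lemma 5, no other population is consistent with the replies, whether or not it is in general position.

Steps 2 to 4 ask
$$1+\sum_i(L_i-1)+2(n-2)=D+n-3$$
queries. Step 1 asks $D-1$ more, and can be omitted if a bound on the ratios is known. ∎

For two criteria and a known bound, this count is $D-1$, which is exactly optimal by Appendix B. The next example shows that the assumption that some $L_i\geq2$ cannot be dropped.

**Example 3.** Let $n=3$ and $L_1=L_2=L_3=1$. A reply on criteria $i,j$ depends only on the multiset of ratios $w_i/w_j$. Let $U$ consist of the three cyclic shifts of $(1,2,6)$, and let $V$ consist of those of $(1,3,6)$. In both populations, each of $w_2/w_1$, $w_3/w_2$ and $w_1/w_3$ takes the values $2$, $3$ and $1/6$. So $U$ and $V$ are distinct, in general position, and indistinguishable.

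### 6.3 Two decision-makers

**Definition.** A pair $\{w^\alpha,w^\beta\}$ is *split* if, after a suitable scaling of the two vectors, there are a criterion $i$ and integers $0<x<y<L_i$ such that:

1. the two vectors agree outside criterion $i$, and on the segments of $[x,y]\subset\mathcal X_i$;
2. $u_i(y)-u_i(x)\ge u_k(L_k)$ for every $k\ne i$;
3. the two vectors differ on some segment of $i$ below $x$ and on some segment of $i$ above $y$.

*Proof of Theorem 1(d).* **Split pairs are not identifiable.** Let $U$ be split, and form $V$ by exchanging the two DMs' weights above $y$. The common weights outside $i$ fix the scaling, so condition 3 gives $V\ne U$.

Replies that do not involve criterion $i$ are unchanged. Consider $z=(p,q,s,a)$ on criteria $i$ and $k$. If $p,q\le y$, the two values $F_w(z)$ are unchanged. If $p,q\ge x$, they are exchanged. Otherwise one of $p,q$ is below $x$ and the other is above $y$. Then $|u_i(q)-u_i(p)|>u_k(L_k)$ for all four models, and none of them has $F_w(z)=0$. Thus $\mu_U=\mu_V$.

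**All other pairs can be identified.** Run Round 1 of Algorithm 1, and put

$$\pi_c=w_c^\alpha w_c^\beta,\qquad t_c=\log(w_c^\alpha/w_c^\beta).$$

Multiplying the two ratios on each edge of $T$ gives $\pi$ up to a factor. Since $w_c^\alpha=\sqrt{\pi_ce^{t_c}}$ and $w_c^\beta=\sqrt{\pi_ce^{-t_c}}$, it remains to find $t$ up to translation and global sign. These operations only rescale and exchange the two models.

Any determined set containing $c$ and $d$ gives the distance $|t_c-t_d|$. The finite set $\mathcal C$ supplies the data required by Lemmas 1(3) and 2. One query therefore gives this distance whenever $c$ and $d$ are consecutive or lie on different criteria.

If the distance is zero on every edge of $T$, then $t$ is constant and we are done. Otherwise, take an edge with $t_b\ne t_d$, where $b$ is on criterion $i$ and $d$ is on criterion $j$. Fix the translation and the sign by $t_b=0<t_d$. Call a segment *located* once its value of $t$ is known. The distances from a segment to two located segments with different values of $t$ locate it. We proceed as follows.

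1. Locate each segment outside $i$ and $j$ from $b$ and $d$.
2. Walk away from $b$ along criterion $i$, in each direction. As long as the current segment has value $t_b$, locate the next one from the current one and $d$. Do the same on criterion $j$, with the roles of $b$ and $d$ exchanged.
3. If two located segments outside $i$ have different values, use them to locate the rest of $i$. Do likewise for $j$.

After Step 2, each of $i$ and $j$ either is fully located with constant $t$, or contains two located segments with different values. Suppose that a segment is still unlocated after Step 3, say on criterion $i$. Then $t$ is constant on $j$, and all segments outside $i$ are located and have one common value. Rescale so that this value is $0$. The DMs now have the same known marginals outside $i$, and $t_b\ne0$.

For each unlocated $c$, ask for $|t_c|=|t_c-t_d|$. This gives the unordered pair of weights on $c$, and it locates $c$ if $t_c=0$. We find the remaining signs by moving outward from $b$.

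Let $c'$ be the next unlocated segment. Let $c$ be the nearest segment to $c'$, in the direction of $b$, with $t_c\ne0$. It is already located. The segments strictly between $c$ and $c'$ have $t=0$, so they have the same known total weight $G\ge0$ for both DMs. If $G\ge u_k(L_k)$ for all $k\ne i$, the pair is split. So there is a criterion $k\ne i$ with $G<u_k(L_k)$.

Let $[p,q]$ consist of these intermediate segments together with an adjoining piece of length $\varepsilon$ from each of $c$ and $c'$. Take $s=0$ on criterion $k$. The unordered weights of $c$ and $c'$ are known, so we can choose $\varepsilon$ such that $G+\varepsilon(w_c+w_{c'})<u_k(L_k)$ for both DMs. As $u_k$ is common and known, the reply gives the two sums $w_c+w_{c'}$.

Writing $\Delta=w^\alpha-w^\beta$, we thus learn $|\Delta_c+\Delta_{c'}|$. Both $\Delta_c$ and $|\Delta_{c'}|$ are known and nonzero, so this gives the sign of $\Delta_{c'}$ and locates $c'$.

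After Round 1, each segment other than $b$ and $d$ costs at most two queries. The total is at most $2(D-1)+2(D-2)=4D-6$. ∎

## Conclusion

For UTA models with known breakpoints and exact answers, two rounds of matching queries reveal everything that anonymous matching queries can reveal. The number of queries does not depend on the size of the population. It is optimal up to a constant factor for large populations on grids with a common number $L\ge5$ of segments per criterion. Linearly many queries suffice for identifiable pairs, and for populations in general position when some criterion has at least two segments.

Several questions remain. We have not determined the optimal number of queries for a fixed $m\ge3$ without general position. The candidate set in Algorithm 1 can be exponentially large, so its running time deserves separate study. Finally, our patterns use small increments and exact answers, and noisy answers will require further ideas.

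## Appendix A. Proof of Theorem 1(b)

We build an identifiable population with many identifiable variants, such that each query detects at most one variant.

### A.1 A family of models

Let $h=\lfloor(L-1)/4\rfloor$. On each criterion, call the intervals $[2r-2,2r]$ with $1\le r\le2h$ *sites*. Each site consists of two segments. The last segment $e_i$ of criterion $i$ belongs to no site. Call the first $h$ sites *lower* and the others *upper*, and index each group by $\mathbb Z/h\mathbb Z$.

A *gadget* consists of a pair $i<j$, a lower and an upper site on $i$, and a lower and an upper site on $j$, such that the four indices sum to zero. There are $N=\binom n2h^3$ gadgets. Any three sites of a gadget determine it.

For a gadget $g$, let $B_g$ be the cell formed by the first segments of its four sites, in the order above, and let $z_g$ be its center. The equation $F_w(z_g)=0$ is linear in $w$. It has at least two positive coefficients, on criterion $i$, and at least two negative ones, on criterion $j$. Its solution hyperplane therefore meets the open positive cone, and differs from every hyperplane $w_c=\lambda w_d$ with $c\ne d$.

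By avoiding finitely many such hyperplanes at each step, we can choose positive vectors $w^g$ one after another so that:

- $F_{w^g}(z_g)=0$;
- the entries of $w^g$ are pairwise distinct;
- $w^g_c/w^g_d\ne w^{g'}_c/w^{g'}_d$ whenever $g\ne g'$ and $c\ne d$.

For $\sigma\in\{-1,1\}^4$, define $w^{g,\sigma}$ from $w^g$ as follows. On the $k$-th site of $g$, add $\sigma_k\theta$ to the weight of the first segment and subtract it from the weight of the second. The sign $\sigma_k$ then affects the marginal only in the interior of that site.

Choose $\theta>0$ so small that all weights stay positive, every $w^{g,\sigma}$ crosses $B_g$, and any ratio between the weights of two distinct segments of $w^{g,\sigma}$ still determines $g$. Let $\Phi$ be the family of all the $w^{g,\sigma}$.

**Lemma 6.** *No other member of $\Phi$ has the same trace on $B_g$ as $w^{g,\sigma}$.*

*Proof.* By (1), a trace gives the four weights on the segments of $B_g$ up to a common factor. It therefore determines the gadget. Let $x_1,\dots,x_4$ be these weights for $w^g$, and suppose that
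$$x_k+\sigma_k\theta=\lambda(x_k+\sigma'_k\theta)\qquad(k=1,\dots,4)$$
with $\lambda>0$ and $\sigma'\ne\sigma$. Then $\lambda\ne1$, which forces $\sigma'_k=-\sigma_k$ for every $k$. It follows that $x_k=\theta(1+\lambda)/|1-\lambda|$ for every $k$. This is impossible because the $x_k$ are distinct. ∎

### A.2 Identifiability

**Lemma 7.** *Every population $U$ whose members lie in $\Phi$ is identifiable.*

*Proof.* Let $V$ be indistinguishable from $U$. By Lemmas 1 and 2, every window can be determined by queries, so $U$ and $V$ have the same restrictions to every window. Take $v\in V$. On each window, $v$ is proportional to a member of $\Phi$. The gadget of this member is uniquely determined, and two windows that share two segments give the same gadget.

Consider the windows $\{c,c',e_k\}$, with $c,c'$ on a criterion $i\ne k$. They are all connected by the following moves, each of which keeps two segments:

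- slide $c,c'$ by one position along criterion $i$;
- change $k$;
- when $c'=e_i$, pass to the window formed by the last two segments of $k$ and by $e_i$.

All these windows therefore give the same gadget $g$.

Scale $v$ so that $v_{e_1}=w^g_{e_1}$. The last segments are never perturbed, so a window containing $e_1$ and $e_k$ gives $v_{e_k}=w^g_{e_k}$. Consequently, on each window considered, $v$ is equal to some $w^{g,\sigma}$. Every site and every segment lies in one of these windows. Hence $v$ carries one of the two allowed perturbations on each site of $g$, and equals $w^g$ elsewhere. Thus $v\in\Phi$.

Both populations now have all their members in $\Phi$. By Lemma 6, the multiplicity of $w^{g,\sigma}$ in either one is the multiplicity of its trace in the profile on $B_g$. These profiles agree by Lemma 4, so $V=U$. ∎

### A.3 Counting queries

Select $N'=\min(N,\lfloor m/8\rfloor)$ gadgets. For each of them, put in $U$ the eight models $w^{g,\sigma}$ with $\prod_k\sigma_k=1$. Complete $U$ to size $m$ with arbitrary members of $\Phi$. For a selected gadget $g$, obtain $U_g$ from $U$ by replacing those eight models with the eight for which $\prod_k\sigma_k=-1$. By Lemmas 6 and 7, $U_g\ne U$ and all these populations are identifiable.

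Suppose that $\mu_U(z)\ne\mu_{U_g}(z)$. Then the interior of each site of $g$ contains a coordinate of $z$ on the corresponding criterion. Otherwise, flipping the sign at a site that contains no coordinate would match the two sets of eight models while preserving $F_w(z)$.

Sites have disjoint interiors, so the four coordinates of $z$ occupy the four sites of $g$, one each. If a query distinguishes $U$ from $U_g$, its three fixed coordinates therefore lie in the interiors of three different sites of $g$. These sites determine $g$. Hence each query distinguishes $U$ from at most one $U_g$.

If a deterministic procedure asks fewer than $N'$ queries on $U$, it receives the same replies on some $U_g$, and it fails on one of the two. This proves the lower bound.

Finally, $N=\Omega(n^2L^3)$ for $L\ge5$, and $8N\le n^2L^3/16$. The count in part (a) is $2(nL-1)+2n(n-1)L^3\le2n^2L^3$, so the two bounds match up to a constant factor. ∎

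## Appendix B. Two further lower bounds

### B.1 The lower bound in Theorem 1(c)

Suppose that at most $D-2$ queries have been asked of a population $U$ in general position, and take a model $w$ of $U$. Each numerical answer of $w$ is a homogeneous linear equation in its weights. Each answer None is guaranteed by a strict linear inequality that $w$ satisfies. The equations define a subspace of dimension at least two containing $w$. So there are vectors $w'$ arbitrarily close to $w$, not proportional to it, that give the same answers.

Replace all copies of $w$ in $U$ by such a $w'$. If $w'$ is close enough to $w$, the new population is in general position and respects any given strict bound on the ratios. It differs from $U$ and gives the same replies. Hence $D-1$ queries are necessary. ∎

### B.2 One round is not enough

Let $n=2$, $L_1=2$ and $L_2=1$, and fix a finite set of queries. Consider the pairs

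$$\{(K,K;1),\ (2K,2K;1)\}\qquad\text{and}\qquad\{(K,2K;1),\ (2K,K;1)\}.$$

Neither is split, so both are identifiable. We show that the fixed queries do not distinguish them when $K$ is large.

A query answered on criterion 2 either has $p=q$, in which case every DM answers $s$, or receives None from every DM. In a query answered on criterion 1, every DM must move by at most $1/K$ from the fixed coordinate on that criterion, and all in the same direction. For large $K$, this move either leaves the scale or stays in a single segment. On each segment, both pairs have the weights $\{K,2K\}$, so the replies agree. ∎
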